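# PAP-Hausdorff Kernels: An Exact Description of the Measures Denoted by Probabilistic Programs with Piecewise Analytic Primitives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huot, Lew, Mansinghka and Staton showed that every closed higher-order, recursive probabilistic program of type $\mathbf{real}^n$ with piecewise analytic (PAP) primitives has a density with respect to a sum of Hausdorff measures on smooth manifolds. They asked which densities occur, and whether these measures are closed under least upper bounds. We answer both questions, and allow programs to have real parameters. When every partial PAP map is a primitive, the definable kernels from $\mathbb R^p$ to $\mathbb R^n$ are exactly the sums $\sum_d\rho_d(x,\cdot)\mathcal H^d$ in which $\rho_d$ is a supremum of countably many nonnegative PAP functions and each $\rho_d(x,\cdot)$ is positive on a set of dimension at most $d$. For closed programs, this means lower semicontinuous densities on analytic submanifolds. These kernels are closed under countable least upper bounds, but closure fails at type $\mathbf{real}\to\mathbf{real}$. For closed programs with arbitrary real constants, we also give an exact description for every set of PAP primitives containing $+$, $\times$ and $<$.

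## I. Introduction

This paper determines which measures on $\mathbb R^n$ are denoted by probabilistic programs whose primitives are *piecewise analytic under analytic partition*, or PAP [2]. Programs may use higher-order functions, general recursion, continuous sampling and soft conditioning.

Huot et al. [1, Thm. IV.3] proved that every closed program of type $\mathbf{real}^n$ has a density with respect to an *s-Hausdorff measure*. This is a measure $\sum_d\mathcal H^d|_{M^d}$, where $M^d$ is a countable union of smooth $d$-dimensional submanifolds. Their theorem is an upper bound: it does not restrict the density, and it treats one closed program at a time. They leave open the exact class of densities and the question of closure under least upper bounds [1, Sec. V].

### A. From an Upper Bound to an Exact Description

The upper bound is not attained. For example, no program denotes Lebesgue measure on a Cantor set of positive length. Yet definable densities can be very rough: every nonnegative continuous function occurs.

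Our main result, Theorem III.1, identifies the class exactly when all partial PAP maps are primitives. It covers programs with real parameters, and it holds at *every* parameter value. This matters because the supporting manifolds move with the parameter, and their dimension can drop on a null set of parameters. The theorem also gives a normal form: $\max(1,n)$ uniform draws and one $\mathbf{score}$ suffice, however many random choices the original program makes.

### B. Least Upper Bounds

Definable kernels are not closed under differences, so an increasing chain cannot simply be rewritten as a sum of definable increments. Our description avoids this difficulty, because its densities are closed under pointwise suprema. With all partial PAP primitives, definable kernels into $\mathbb R^n$ are therefore closed under countable least upper bounds. The corresponding statement for random functions is false.

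### C. The Choice of Primitives

Actual languages have few primitives. For closed programs with arbitrary real constants, we show that once $+$, $\times$ and $<$ are present, further primitives affect only *where* a measure can live. They add no new densities.

### D. Summary

- With all partial PAP primitives, we characterize the kernels from $\mathbb R^p$ to $\mathbb R^n$ that programs denote (Section III). We also correct the definability theorem [1, Thm. IV.4], which needs analytic manifolds in place of smooth ones.
- We prove that these kernels are closed under countable least upper bounds, and give a counterexample at a function type (Section IV).
- We characterize the measures of closed programs over any set of PAP primitives containing $+,\times,<$ (Section V).

## II. Programs and Their Kernels

### A. PAP Maps

An *analytic set* is a set $\{z\in U\mid g_1(z)\le0,\dots,g_l(z)\le 0\}$, where $U\subseteq\mathbb R^q$ is open, $l\ge0$, and the $g_i$ are real analytic on $U$. A *c-analytic set* is a countable union of analytic sets. A map is *PAP* if its domain has a countable partition into analytic sets, on each of which it agrees with a map analytic on an open neighbourhood. A *partial* PAP map is a PAP map on a c-analytic subset.

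We use the following facts from [1, App. B]. The c-analytic sets are closed under countable unions, finite intersections and preimages under PAP maps. PAP maps are closed under composition, restriction to c-analytic sets, and gluing along countable c-analytic partitions.

Analytic submanifolds are embedded but need not be closed. They are c-analytic, being locally zero sets. We write $\lambda_d$ for Lebesgue measure and $\mathcal H^d$ for Hausdorff measure, normalized so that $\mathcal H^d=\lambda_d$ on $\mathbb R^d$. We set $0\cdot\infty=0$. Two classical facts are used throughout.

- A nonzero analytic function on a connected open set has a Lebesgue-null zero set [3].
- (Area formula [4].) Let $e$ be a $C^1$ map from an open subset of $\mathbb R^d$ to $\mathbb R^n$, and let $J_e=\det(De^{\top}De)^{1/2}$. Then $\mathcal H^d(e(Z))\le\int_ZJ_e\,d\lambda_d$ for Borel $Z$, with equality if $e$ is injective.

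### B. Language and Semantics

We use the language of [1]: call-by-value PCF with Booleans, reals, all real constants, $\mathbf{sample}$ (uniform on the unit interval) and $\mathbf{score}$. Primitives are partial PAP maps from some $\mathbb R^l$ to $\mathbb R$ or $\mathbb B$. The *full language* has all such maps as primitives.

In the sampler semantics of [1, Sec. IV], a term $x:\mathbf{real}^p\vdash t:\mathbf{real}^n$ denotes an $\omega$PAP map $\mathbb R^p\to\mathbf S\mathbb R^n$, where $\mathbf S$ is the monad of weighted samplers. Let $D_m\subseteq\mathbb R^p\times[0,1]^m$ be the set of $(x,r)$ for which $t$ returns a value after consuming exactly the trace $r$. That semantics makes $D_m$ c-analytic, and makes the output $f_m:D_m\to\mathbb R^n$ and weight $w_m:D_m\to[0,\infty)$ PAP. The map $\mathbf{Int}$ of [1], which sends a sampler to its integrator, gives the kernel

$$[\![t]\!](x)(E)=\sum_{m\ge0}\int_{\{r\,\mid\,(x,r)\in D_m\}}w_m(x,r)\,1_E(f_m(x,r))\,dr.\tag{1}$$

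A kernel is *definable* if it equals $[\![t]\!]$ for some $t$ in the full language. Measures are the case $p=0$.

### C. PAP-Hausdorff Kernels

**Definition II.1** (lower PAP function). A function $h:\mathbb R^q\to[0,\infty]$ is *lower PAP* if $\{h>c\}$ is c-analytic for every real $c\ge0$.

Equivalently, $h$ is a supremum of countably many nonnegative PAP functions (Lemma A.1). Lower semicontinuous functions are lower PAP. So are nonnegative partial PAP functions extended by zero. The indicator of a Cantor set is not, since a c-analytic subset of $\mathbb R$ is countable or contains an interval (Lemma A.4).

**Definition II.2** (PAP-Hausdorff kernel). A family $(k(x))_{x\in\mathbb R^p}$ of Borel measures on $\mathbb R^n$ is *PAP-Hausdorff* if

$$k(x)=\sum_{d=0}^n\rho_d(x,\cdot)\,\mathcal H^d\qquad\text{for every }x,\tag{2}$$

where each $\rho_d:\mathbb R^p\times\mathbb R^n\to[0,\infty]$ is lower PAP, and $\{y\mid\rho_d(x,y)>0\}$ has Hausdorff dimension at most $d$ for every $x$.

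The $d$th summand is determined by $k(x)$ (Lemma A.6). We call it the *$d$-dimensional part*.

**Example II.1.** Draw $u_1,u_2$ and return $(u_1,xu_2)$. Here $\rho_2(x,y)=1/|x|$ on the set $\{x\neq0,\ 0<y_1<1,\ 0<y_2/x<1\}$, and $\rho_1(x,y)=1$ on the set $\{x=0,\ 0<y_1<1,\ y_2=0\}$. All other values are zero.

## III. Reasoning about Densities

### A. The Definable Kernels

**Theorem III.1.** *A family of Borel measures on $\mathbb R^n$ indexed by $\mathbb R^p$ is definable if and only if it is PAP-Hausdorff.*

*Moreover, suppose (2) holds, $N\ge1$, and $\rho_d=0$ for all $d>N$. Then $k$ is denoted by*

$$\mathbf{let}\ u_1=\mathbf{sample}\ \mathbf{in}\ \cdots\ \mathbf{let}\ u_N=\mathbf{sample}\ \mathbf{in}\ \big(\mathbf{score}\ w(x,u_1);\ f(x,u)\big)$$

*for total PAP maps $w$ and $f$. If $k(x)(\mathbb R^n)\le1$ for every $x$, the $\mathbf{score}$ can be omitted, with $f$ a partial PAP map.*

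The proof is in Appendix B. The "only if" direction applies to every choice of PAP primitives. The number of draws is optimal when the $N$-dimensional part is nonzero, because runs with $m$ draws contribute only to dimensions $d\le m$ (Proposition B.1).

The base measure of [1] can now be chosen uniformly in the parameter.

**Corollary III.2.** *Write $[\![t]\!]$ as in (2). Let*

$$B(x)=\sum_d\mathcal H^d|_{\{\rho_d(x,\cdot)>0\}},$$

*and let $\rho(x,y)$ be the first nonzero value among $\rho_0(x,y),\dots,\rho_n(x,y)$, or $0$ if there is none.*

1. *For every $x$, $B(x)$ is an s-Hausdorff measure on analytic submanifolds. It depends only on the measure $[\![t]\!](x)$, has the same null sets, and satisfies $[\![t]\!](x)=\rho(x,\cdot)B(x)$.*
2. *The kernel $B$ is definable.*
3. *Each $\rho_d$ has a one-draw unbiased estimator: there is a PAP function $w_d\ge0$ with $\rho_d(x,y)=\int_0^1w_d(x,y,u)\,du$ for all $x,y$.*

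*Proof.* Item 1 follows from Lemmas A.4 and A.6. For item 2, the indicator of $\{\rho_d>0\}$ is lower PAP. For item 3, view $\rho_d$ as a kernel from $\mathbb R^{p+n}$ to $\mathbb R^0$ and apply Theorem III.1 with $N=1$. ∎

### B. Closed Programs

Without parameters, the description can be stated without mentioning PAP functions.

**Corollary III.3.**

1. *A measure on $\mathbb R^n$ is definable if and only if it is a countable sum $\sum_jc_j\mathcal H^{d_j}|_{M_j}$, where $0<c_j<\infty$ and $M_j$ is a $d_j$-dimensional analytic submanifold.*
2. *Let $B=\sum_d\mathcal H^d|_{M^d}$, where $M^d$ is a countable union of $d$-dimensional analytic submanifolds $M^d_i$. Let $\rho:\mathbb R^n\to[0,\infty]$ be Borel. Then $\rho B$ is definable if and only if, on every $M_i^d$, the function $\rho$ agrees $\mathcal H^d$-a.e. with a lower semicontinuous function $M^d_i\to[0,\infty]$.*

The proof is at the end of Appendix B.

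**Example III.1.** Let $K\subseteq[0,1]$ be closed, nowhere dense and of positive length. No nonzero absolutely continuous measure concentrated on $K$ is definable. Indeed, a lower semicontinuous density that is positive somewhere is positive on an interval, and that interval has positive length outside $K$. Lebesgue measure is definable both on $[0,1]$ and on $[0,1]\setminus K$, so definable measures are not closed under differences.

**Example III.2** (smooth manifolds are too many). Theorem IV.4 of [1] asserts that every s-Hausdorff measure has the same null sets as some definable measure. This fails as stated. Take a smooth $g:\mathbb R\to\mathbb R$ whose zero set is the set $K$ above, and let $\Gamma$ be its graph. Suppose a definable $\mu$ has the same null sets as $\mathcal H^1|_\Gamma$. Score by the indicator of $y_2=0$ and return $y_1$. This defines a measure equivalent to $\lambda_1|_K$, contradicting Example III.1.

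For analytic submanifolds, Corollary III.3 gives more than that theorem asserts: the s-Hausdorff measure is itself definable.

**Example III.3** (normalization). If a closed program has finite nonzero mass, its posterior is PAP-Hausdorff. It is therefore denoted by a program of the full language that has no $\mathbf{score}$ and halts almost surely.

This does not extend to parameters. Let $C$ be the middle-thirds Cantor set. The kernel $\delta_0+1_{x\notin C}\,\delta_1$ is definable. Its normalization is not, since the set $\{x\mid\rho_0(x,0)>1/2\}$ would be $C$.

## IV. Reasoning about Least Upper Bounds

Order measures setwise, and kernels pointwise in the parameter.

**Theorem IV.1.** *The least upper bound of countably many definable kernels from $\mathbb R^p$ to $\mathbb R^n$ is definable. So is the greatest lower bound of two such kernels.*

*Proof.* Let $k_j$ have densities $\rho_{j,d}$ as in (2), and put $\rho_d=\sup_j\rho_{j,d}$. This function is lower PAP. Its positivity set in each fibre is a countable union of sets of dimension at most $d$. So the $\rho_d$ give a PAP-Hausdorff kernel $k$.

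Fix $x$. Lemma A.6 gives a measure $\beta$ and functions $h_j$ with $k_j(x)=h_j\beta$ and $k(x)=(\sup_jh_j)\beta$. Let $\nu$ dominate every $h_j\beta$. Partitioning by the index of the maximum shows that $\nu$ dominates $(\max_{j\le l}h_j)\beta$ for each $l$. Monotone convergence gives $\nu\ge k(x)$.

For greatest lower bounds, use $\min(\rho_{1,d},\rho_{2,d})$ and partition in the same way. ∎

This determines the measure monad at Euclidean types. In [1], $\mathbf MX$ is the image of $\mathbf{Int}:\mathbf SX\to((X\Rightarrow\mathbb W)\Rightarrow\mathbb W)$, where $\mathbb W=[0,\infty]$ has its usual order and all measurable maps as plots. As in [5], we read "image" as the smallest subspace through which $\mathbf{Int}$ factors. Its plots are obtained from the images of plots of $\mathbf SX$ by closing under countable gluing and least upper bounds of chains.

**Corollary IV.2.** *For $X=\mathbb R^n$, this closure adds no points and no plots. In particular, every $\omega$PAP map $\mathbb R^p\to\mathbf M\mathbb R^n$ is denoted by a program of the full language.*

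*Proof.* Extend a plot on a c-analytic set $A\subseteq\mathbb R^p$ by the zero measure outside $A$. The image of a plot of $\mathbf S\mathbb R^n$ has the form (1), so it is PAP-Hausdorff by Proposition B.1. PAP-Hausdorff kernels are closed under gluing, which is a countable sum, and under least upper bounds of chains. By Theorem III.1, each of them comes from a program, and hence from a plot of $\mathbf S\mathbb R^n$. ∎

At function types the closure does add points.

**Proposition IV.3.** *Let $X=\mathbb R\Rightarrow\mathbf S\mathbb R$ be the interpretation of $\mathbf{real}\to\mathbf{real}$. There are closed programs $t_l$ of this type whose integrators form a chain with least upper bound outside $\mathbf{Int}(\mathbf SX)$.*

*Proof.* Let $t_l$ draw $r_1,\dots,r_l$ and return the function that maps $j\in\{1,\dots,l\}$ to $r_j$ and diverges elsewhere. Maps $X\to\mathbb W$ are monotone, so the integrators form a chain. Let $\nu$ be its least upper bound.

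Let $\mathrm{ev}_l:X\rightharpoonup\mathbb R^l$ be the partial $\omega$PAP map that runs its argument at $1,\dots,l$ on the empty trace and collects the values. For Borel $E\subseteq\mathbb R^l$, let $F_E:X\to\mathbb W$ be $1_E\circ\mathrm{ev}_l$, with value $0$ where $\mathrm{ev}_l$ is undefined. Then $\nu(F_E)=\lambda_l(E\cap[0,1]^l)$ and $\nu(1)=1$.

Suppose $\nu=\mathbf{Int}(s)$. As in (1), we have $\nu(F)=\sum_m\int_{D_m}w_m\cdot(F\circ\phi_m)\,d\lambda_m$ for plots $\phi_m:D_m\to X$. Choose $m$ with $\int w_m>0$, and let $l=m+1$. Since $\nu(F_{\mathbb R^l})=\nu(1)=1$, the partial PAP map $\mathrm{ev}_l\circ\phi_m$ is defined $w_m\lambda_m$-almost everywhere. Its range $E\subseteq\mathbb R^{m+1}$ is $\sigma$-compact and Lebesgue-null. Hence $0=\nu(F_E)\ge\int w_m>0$, a contradiction. ∎

## V. Reasoning about Primitives

Fix a set $\Sigma$ of primitives containing $+$, $\times$ and $<$. A measure is *$\Sigma$-definable* if it is denoted by a closed program with primitives in $\Sigma$ and arbitrary real constants.

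**Definition V.1** (vocabulary). A *vocabulary* is a finite set $F$ of real constants and real-valued primitives from $\Sigma$ that contains $+,\times,-1,\frac12$. An *$F$-expression in $d$ variables* is an $n$-tuple of first-order terms built from $F$ and $u_1,\dots,u_d$. It denotes a partial PAP map $\mathbb R^d\rightharpoonup\mathbb R^n$. We write $R_d(F)$ for the union of the ranges of these maps.

**Theorem V.1.** *A measure $\mu$ on $\mathbb R^n$ is $\Sigma$-definable if and only if it is PAP-Hausdorff and there is a vocabulary $F$ such that, for every $d$, the $d$-dimensional part of $\mu$ is concentrated on $R_d(F)$. If in addition $\mu(\mathbb R^n)\le1$, the program can be chosen without $\mathbf{score}$.*

The proof is in Appendix C.

**Corollary V.2.**

1. *A measure with a Lebesgue density is $\Sigma$-definable if and only if its density has a lower semicontinuous version.*
2. *If $\nu$ is $\Sigma$-definable, $\mu$ is PAP-Hausdorff and $\mu\ll\nu$, then $\mu$ is $\Sigma$-definable. Hence the $\Sigma$-definable measures absolutely continuous with respect to $\nu$ are closed under countable least upper bounds.*

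*Proof.* For item 1, use $R_n(F)=\mathbb R^n$ and Corollary III.3. For item 2, Lemma A.6 shows that the $d$-dimensional parts of $\mu$ and $\nu$ are their restrictions to one common Borel set. So a vocabulary for $\nu$ also works for $\mu$. The last claim follows from Theorem IV.1. ∎

**Example V.1.** Arc length on the unit circle is not $\{+,\times,<\}$-definable. A polynomial curve contained in the circle is constant, and any other polynomial curve meets the circle in finitely many points. So $R_1(F)$ meets the circle in a countable set. Adding division makes the measure definable, using the expression $\big(\frac{1-u^2}{1+u^2},\frac{2u}{1+u^2}\big)$.

The dominating measure in Corollary V.2 cannot be dropped.

**Proposition V.3.** *If $\Sigma$ is countable, some chain of $\Sigma$-definable subprobability measures on $\mathbb R$ has a least upper bound that is not $\Sigma$-definable.*

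*Proof.* For each $l$, there are countably many $(l+1)$-tuples of first-order terms over $\Sigma$ in $l$ variables. Each has a null range in $\mathbb R^{l+1}$. So there is a sequence $(y_j)$ such that, for every $l$, the point $(y_1,\dots,y_{l+1})$ avoids all these ranges. Indeed, an i.i.d. uniform sequence almost surely has this property.

The partial sums of $\mu=\sum_{j\ge1}2^{-j}\delta_{y_j}$ are $\Sigma$-definable. If $\mu$ were too, every $y_j$ would lie in $R_0(F)$ for one vocabulary $F$. Taking $l$ to be the number of constants in $F$ gives a contradiction. ∎

## VI. Related Work and Discussion

**Summary.** In the full language, the kernels denoted at Euclidean types are exactly the PAP-Hausdorff kernels, and they are closed under countable least upper bounds. Closure fails at $\mathbf{real}\to\mathbf{real}$, and also for every countable set of primitives containing $+,\times,<$. For closed programs, primitives beyond these three contribute only new supports.

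**Base measures and disintegration.** The closest work is [1], which builds on the proposal of Radul and Alexeev [6] to use Hausdorff base measures. We take from [1] the sampler semantics, the reduction to analytic pieces, and the use of constant-rank coordinates. Formulas for pushforward densities on manifolds are classical [4], [7]. The additional steps here are to keep track of lower PAP regularity at every parameter value, and to prove the converse. Narayanan and Shan [8] and Saad [9] construct base measures in order to condition programs, which is a different question from definability.

**Definability.** Staton [10] showed that a first-order language with all measurable primitives defines exactly the s-finite kernels. Theorem III.1 is a PAP counterpart, and it borrows his device of realizing a countable sum by a random index and a compensating score. Closing a space of integrators under least upper bounds is due to Vákár, Kammar and Staton [5]. Crăciun et al. [11] extend PAP functions to infinite seed spaces, in order to differentiate likelihoods.

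**Regularity and exact sampling.** Mak et al. [12] prove that almost surely terminating programs have almost-everywhere differentiable densities on *traces*. Corollary V.2 shows that densities on *outputs* need have no regularity beyond lower semicontinuity. Sampling through mixtures of simple pieces is an old idea, found for example in Marsaglia [13]. Storing an infinite sequence in one real constant is standard in the model of Blum, Shub and Smale [14]. Unbiased density estimators, as in Corollary III.2, are the basis of the inference system in [15].

**Limitations.** Our constructions are existence proofs and do not provide a compiler. We have not characterized open programs over restricted primitives, or the definable measures at function types.

## Appendix A. C-Analytic Sets and Lower PAP Functions

### A. Closure Properties

Call a set *decidable* if both it and its complement are c-analytic. Decidable sets form a Boolean algebra, and their indicators are PAP.

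**Lemma A.1.**

1. *Every c-analytic set is a countable union of decidable sets.*
2. *Any sequence of c-analytic sets $E_i$ has pairwise disjoint c-analytic subsets $E_i'\subseteq E_i$ with the same union.*
3. *A function is lower PAP if and only if it is a countable sum $\sum_ic_i1_{E_i}$, with $E_i$ c-analytic and $c_i>0$ dyadic rationals.*
4. *Lower PAP functions are closed under countable sums and suprema, finite products and minima, and precomposition with partial PAP maps (extending by zero).*

*Proof.* (1) An analytic set is a countable union of sets $\{z\in P\mid g_i(z)\le0\ \forall i\}$, where $P$ is an open box. The complement of such a set is the union of the complement of $P$ and the open sets $\{z\in P\mid g_i(z)>0\}$.

(2) List the decidable pieces of all the $E_i$ in one sequence. Remove from each piece all earlier pieces, and regroup by $i$.

(3) By (1), a lower PAP function is $\sup_iq_i1_{T_i}$, with $q_i$ dyadic and $T_i$ decidable. The successive differences of the finite maxima take finitely many nonnegative dyadic values on decidable sets. Summing them gives the required form. Conversely, $\{\sum_ic_i1_{E_i}>c\}$ is the union of the sets $\bigcap_{i\in I}E_i$ over all finite $I$ with $\sum_{i\in I}c_i>c$.

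(4) Use (3) for sums and products, and the definition for the other operations. ∎

### B. Integration with Parameters

**Lemma A.2.** *Let $P\subseteq\mathbb R^p$ be open, $B\subseteq\mathbb R^m$ an open box, and $g:P\times B\to\mathbb R^l$ analytic. Then $\{x\in P\mid g(x,\cdot)\equiv0\}$ is an analytic set.*

*Proof.* Choose a compact box $K\subseteq B$ with nonempty interior. The function $x\mapsto\int_K\|g(x,u)\|^2du$ is analytic, because the integrand extends holomorphically to a neighbourhood of each compact set $\{x\}\times K$. By the identity theorem, it vanishes exactly on the stated set. ∎

A *dyadic cube* is a set $\prod_i[a_i2^{-l},(a_i+1)2^{-l})$ with $a_i\in\mathbb Z$ and $l\in\mathbb N$.

**Lemma A.3.** *Let $h$ be lower PAP on $\mathbb R^p\times\mathbb R^m$. There are countably many dyadic rationals $c_j>0$, decidable sets $S_j$ and dyadic cubes $Q_j$, with $S_j\times Q_j\subseteq\{h>0\}$, such that for every $x$,*

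$$h(x,u)=\sum_jc_j1_{S_j}(x)1_{Q_j}(u)\quad\text{for }\lambda_m\text{-almost every }u.$$

*In particular, $x\mapsto\int h(x,u)\,du$ is lower PAP.*

*Proof.* By Lemma A.1, we may take $h=1_E$ with $E$ c-analytic. We first find countably many rectangles $S\times Q\subseteq E$ that cover almost all of every fibre of $E$. For this step, we may assume that $E=\{(x,u)\in U\mid g_i(x,u)\le0\ \forall i\}$ is analytic.

Consider rational open boxes $P\times B\subseteq U$ and index sets $I$ such that $g_i<0$ on $P\times B$ for all $i\notin I$. For each such choice, put

$$S=\{x\in P\mid g_i(x,\cdot)\equiv0\text{ on }B\text{ for all }i\in I\}.$$

This set is analytic by Lemma A.2, and $S\times B\subseteq E$.

Fix $x$. The points $u$ at which some $g_i(x,\cdot)$ vanishes, without vanishing on a neighbourhood, form a null set. If $(x,u)\in E$ and $u$ is not such a point, take $I=\{i\mid g_i(x,u)=0\}$ and a small enough box. Then $(x,u)\in S\times B$. Splitting each $S$ into decidable sets and each $B$ into dyadic cubes gives the rectangles.

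Finally, the difference of two such rectangles is a finite disjoint union of such rectangles. Removing from each rectangle the earlier ones makes the family disjoint. The last assertion follows by integrating and applying Lemma A.1. ∎

### C. Covering by Graphs

The next lemma is an elementary, countable form of analytic stratification. The argument with hypersurfaces is classical; compare [3].

**Lemma A.4.** *Every c-analytic set $E\subseteq\mathbb R^p\times\mathbb R^n$ is a countable union of analytic submanifolds, on each of which the projection $\pi$ to $\mathbb R^p$ has constant rank.*

*Proof.* We prove the claim for $E\cap N$, where $N$ is any analytic submanifold, by induction on $\dim N$. Passing to countable covers, assume that $E=\{z\in U\mid g_i(z)\le0\ \forall i\}$ and that $N\subseteq U$ is a connected coordinate patch.

Choose a minor of $D(\pi|_N)$ that is not identically zero and has the largest possible size. The empty minor is $1$. Let $q$ be the product of this minor with all those $g_i|_N$ that are not identically zero. Then $q\not\equiv0$. The set $E\cap\{q\ne0\}$ is open in $N$, and $\pi$ has constant rank on it.

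At a zero of $q$, consider a nonvanishing derivative of least order. It shows that the point lies in one of the countably many analytic hypersurfaces $\{\partial^\alpha q=0,\ \nabla\partial^\alpha q\ne0\}$ of $N$. Apply the induction hypothesis to these hypersurfaces. ∎

In particular, c-analytic sets are $\sigma$-compact, and those of dimension at most $d$ have $\sigma$-finite $\mathcal H^d$-measure.

A *$d$-graph* is a set $\Gamma=\{(x,G(x,a))\mid(x,a)\in W\}$, where $W\subseteq\mathbb R^p\times\mathbb R^d$ is open, $G:W\to\mathbb R^n$ is analytic, and $G_I(x,a)=a$ for some set $I$ of $d$ coordinates. It is an analytic set. Let $J(x,a)\ge1$ be the Jacobian of $G(x,\cdot)$.

Suppose $\rho$ vanishes off $\Gamma$, $h$ vanishes off $W$, and $h(x,a)=\rho(x,G(x,a))J(x,a)$ on $W$. The area formula gives

$$G(x,\cdot)_*\big(h(x,\cdot)\lambda_d\big)=\rho(x,\cdot)\,\mathcal H^d\qquad\text{for every }x.\tag{3}$$

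By Lemma A.1, $h$ is lower PAP if and only if $\rho$ is.

**Lemma A.5.** *Let $d\le n$. If $E\subseteq\mathbb R^p\times\mathbb R^n$ is c-analytic and all its fibres have dimension at most $d$, then countably many $d$-graphs cover $E$.*

*Proof.* Let $N$ be a submanifold from Lemma A.4, and let $z\in N$. By the constant rank theorem, the fibre of $N$ through $z$ is a submanifold with tangent space $T_zN\cap(\{0\}\times\mathbb R^n)$. This space has dimension at most $d$, so the projection to some set $I$ of $d$ coordinates is injective on it.

Hence $(x,y)\mapsto(x,y_I)$ is an immersion of $N$ at $z$. On a neighbourhood of $z$ in $N$, it has an analytic left inverse $L$ defined on an open set $W\subseteq\mathbb R^p\times\mathbb R^d$. Put $G_I(x,a)=a$, and take the other coordinates of $G$ from $L$. The resulting $d$-graph contains that neighbourhood. Countably many such neighbourhoods cover $N$. ∎

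### D. Uniqueness of the Parts

**Lemma A.6.** *Consider countably many measures $\mu_j=\sum_{d=0}^n\rho_{j,d}\mathcal H^d$, where each $\rho_{j,d}$ is Borel and is positive only on a set of $\sigma$-finite $\mathcal H^d$-measure. There are disjoint Borel sets $N^0,\dots,N^n$ such that:*

- *$\beta=\sum_d\mathcal H^d|_{N^d}$ is $\sigma$-finite;*
- *$\rho_{j,d}=0$ holds $\mathcal H^d$-a.e. outside $N^d$;*
- *$\mu_j=(\sum_d1_{N^d}\rho_{j,d})\beta$.*

*In particular, $\mu_j$ determines each $\rho_{j,d}$ up to an $\mathcal H^d$-null set.*

*Proof.* Put $M^d=\bigcup_j\{\rho_{j,d}>0\}$ and $N^d=M^d\setminus\bigcup_{e<d}M^e$. A set of $\sigma$-finite $\mathcal H^e$-measure is $\mathcal H^d$-null for $d>e$. So $\mathcal H^d(M^d\setminus N^d)=0$, and the three properties follow. For the last claim, apply this construction to two representations of one measure, and use uniqueness of densities with respect to $\beta$. ∎

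## Appendix B. Proof of the Characterization

### A. From Programs to Densities

**Proposition B.1.** *Let $U\subseteq\mathbb R^p\times\mathbb R^m$ be open, $f:U\to\mathbb R^n$ analytic, and $w$ a lower PAP function vanishing outside $U$. Then*

$$x\mapsto f(x,\cdot)_*\big(w(x,\cdot)\lambda_m\big)$$

*is PAP-Hausdorff. Its $d$-dimensional part is the contribution of those $r$ near which $f(x,\cdot)$ has constant rank $d$.*

*Proof.* **Step 1: charts.** Choose $d\le\min(m,n)$, a set $I$ of $d$ output coordinates, and a set $H$ of $d$ coordinates of $r$. On the open set where $\det(\partial f_I/\partial r_H)\ne0$, the map

$$(x,r)\mapsto(x,f_I(x,r),r_{H^c})$$

is a local analytic diffeomorphism. Cover that set by countably many open sets $V$, each mapped diffeomorphically onto a box $P\times A\times B\subseteq\mathbb R^p\times\mathbb R^d\times\mathbb R^{m-d}$. Do this for all $d,I,H$.

For such a chart $V$, write the inverse map as $(x,a,b)\mapsto(x,\psi(x,a,b))$. Put $\varphi(x,a,b)=f(x,\psi(x,a,b))$. Since $\varphi_I=a$, the rank of $f(x,\cdot)$ at $\psi(x,a,b)$ is $d+\operatorname{rank}\partial_b\varphi(x,a,b)$. Define

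$$S_V=\{x\in P\mid\partial_b\varphi(x,\cdot,\cdot)\equiv0\},\qquad V'=V\cap(S_V\times\mathbb R^m).$$

These sets are c-analytic by Lemma A.2.

**Step 2: the sets $V'$ cover almost all of every fibre.** Fix $x$. On each connected component of the fibre of $U$, the rank of $f(x,\cdot)$ is maximal outside the zero set of a nonzero analytic minor. So almost every $r$ has a neighbourhood on which the rank is constant, say $d$.

Such a point $(x,r)$ lies in a chart $V$ of size $d$. Then $\partial_b\varphi(x,\cdot,\cdot)$ vanishes on an open set, and hence on all of $A\times B$. Thus $(x,r)\in V'$.

By Lemma A.1, we can shrink the sets $V'$ to disjoint c-analytic sets $V''$ with the same union. The kernel is the sum of the contributions of the weights $w1_{V''}$.

**Step 3: one chart.** Fix $b_0\in B$ and put $G(x,a)=\varphi(x,a,b_0)$. This defines a $d$-graph over $P\times A$. For $x\in S_V$, we have $\varphi(x,a,b)=G(x,a)$ for all $b$. On $P\times A$, define

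$$h(x,a)=\int_B(w1_{V''})(x,\psi(x,a,b))\,\big|\det D_{(a,b)}\psi(x,a,b)\big|\,db,$$

and extend $h$ by zero. It vanishes for $x\notin S_V$. It is lower PAP by Lemmas A.1 and A.3, with $(x,a)$ as the parameter.

By change of variables and Tonelli's theorem, the contribution of $V''$ is $G(x,\cdot)_*(h(x,\cdot)\lambda_d)$ for every $x$. By (3), this equals $\rho(x,\cdot)\mathcal H^d$ for a lower PAP function $\rho$ that vanishes off the graph.

PAP-Hausdorff kernels are closed under countable sums, which proves the first claim. The second follows because $f(x,\cdot)$ has rank $d$ throughout every fibre of a set $V'$ of size $d$. ∎

*Proof of Theorem III.1, "only if".* In (1), partition each $D_m$ into countably many analytic sets $D$ on which $f_m$ extends analytically. Apply Proposition B.1 to each extension, with weight $w_m1_D$, and sum. ∎

### B. From Densities to Programs

*Proof of Theorem III.1, "if" and the normal forms.* Fix $d\le\min(N,n)$. By Lemma A.5, countably many $d$-graphs $\Gamma_i$, with maps $G_i$, cover $\{\rho_d>0\}$. By Lemma A.1, choose disjoint c-analytic sets $\Gamma_i'\subseteq\Gamma_i$ with the same union. By (3),

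$$(\rho_d1_{\Gamma_i'})(x,\cdot)\,\mathcal H^d=G_i(x,\cdot)_*\big(h_i(x,\cdot)\lambda_d\big)$$

for a lower PAP function $h_i$ that vanishes outside the domain of $G_i$.

Apply Lemma A.3 to each $h_i$. Parametrize the interior of each resulting cube affinely by $(0,1)^d$, and add $N-d$ unused variables. Summing over $d$, $i$ and the cubes gives

$$k(x)=\sum_{j\ge1}c_j\,1_{S_j}(x)\;g_j(x,\cdot)_*\big(\lambda_N|_{(0,1)^N}\big)\qquad\text{for every }x.\tag{4}$$

Here $0<c_j<\infty$, each $S_j$ is decidable, and each $g_j$ is PAP on $S_j\times(0,1)^N$. If the sum is finite, pad it with terms having $S_j=\emptyset$.

**With $\mathbf{score}$.** When $x\in S_j$ and $2^{-j}<u_1<2^{1-j}$, put $w(x,u_1)=2^jc_j$. If also $u\in(0,1)^N$, put

$$f(x,u)=g_j(x,\,2^ju_1-1,\,u_2,\dots,u_N).$$

Set both maps to zero elsewhere. The remaining regions are c-analytic because the $S_j$ are decidable. So $w$ and $f$ are total PAP maps. The $j$th interval for $u_1$ contributes exactly the $j$th term of (4).

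**Without $\mathbf{score}$.** Suppose every $k(x)$ has mass at most one. The functions $s_j(x)=\sum_{l\le j}c_l1_{S_l}(x)$ are PAP and bounded by one. When $x\in S_j$, $u\in(0,1)^N$ and $s_{j-1}(x)<u_1<s_j(x)$, put

$$f(x,u)=g_j\Big(x,\ \frac{u_1-s_{j-1}(x)}{c_j},\ u_2,\dots,u_N\Big).$$

These regions are disjoint and c-analytic. Leave $f$ undefined elsewhere. Again the $j$th region contributes exactly the $j$th term of (4). ∎

### C. Closed Programs

*Proof of Corollary III.3.* (1) Each measure $c\,\mathcal H^d|_M$ is PAP-Hausdorff, and so is any countable sum of them.

Conversely, take $G_i$ and $\Gamma_i'$ as in the preceding proof, with $p=0$. Apply Lemma A.3 to $(\rho_d1_{\Gamma_i'})\circ G_i$, this time without the Jacobian factor. The map $G_i$ sends Lebesgue-null sets to $\mathcal H^d$-null sets. So $\rho_d1_{\Gamma'_i}\mathcal H^d$ is a countable positive combination of the measures $\mathcal H^d|_{G_i(\operatorname{int}Q)}$, where $Q$ ranges over the resulting cubes.

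(2) Let $M$ be a $d$-dimensional analytic submanifold and $E$ a c-analytic set. By Lemma A.4, $E\cap M$ is the union of a relatively open subset of $M$ and an $\mathcal H^d$-null set. By Lemma A.1(3), every lower PAP function therefore agrees almost everywhere on $M$ with a lower semicontinuous function. If $\rho B$ is definable, Lemma A.6 gives $\rho1_{M^d}=\rho_d$ $\mathcal H^d$-almost everywhere. This proves necessity.

Conversely, extend the lower semicontinuous version on $M_i^d$ by zero. The extension is lower PAP, since its superlevel sets are analytic submanifolds. Let $\rho_d$ be the supremum of these extensions over $i$. It vanishes outside $M^d$ and equals $\rho$ almost everywhere on $M^d$. So $\rho B$ is PAP-Hausdorff. ∎

## Appendix C. Restricted Primitives

We prove Theorem V.1. Write $\mu_d$ for the $d$-dimensional part of $\mu$. Note that every dyadic rational is the value of a closed term over any vocabulary.

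### A. Necessity

Let $\mu=[\![t]\!]$. It is PAP-Hausdorff by Theorem III.1. Let $F$ be a vocabulary containing the real constants and real-valued primitives of $t$.

Fix $r\in D_m$. Let $K\subseteq\mathbb R$ be the smallest set that contains the entries of $r$ and the constants of $F$, and is closed under the primitives of $F$. A run creates reals only from constants, trace entries and primitives, so $f_m(r)\in K^n$.

Formally, this is the basic lemma for a unary logical relation. The relation is $K$ at $\mathbf{real}$, everything at $1$ and $\mathbb B$, and standard at products and functions. A sampler is related if, on each trace with entries in $K$, it either diverges or returns a remainder with entries in $K$ together with a failure or a related value. This predicate contains the bottom sampler and is closed under least upper bounds of chains, which covers recursion.

Thus $D_m$ is the union of the countably many c-analytic sets $\{f_m=e\}$, where $e$ ranges over $F$-expressions in $m$ variables. By Lemma A.3 with $p=0$, a c-analytic set differs from its interior by a null set. So almost every $r\in D_m$ has an open neighbourhood $O$ on which $f_m$ is analytic, has constant rank $d$ for some $d$, and equals a single expression $e$. By Proposition B.1, the points of rank $d$ account for $\mu_d$.

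By the constant rank theorem, the level set of $f_m$ through such an $r$ is locally a manifold on which some $m-d$ coordinates form a chart. It therefore contains a point $r'\in O$ at which those coordinates are dyadic. Substituting these values into $e$ gives an $F$-expression in $d$ variables whose range contains $f_m(r')=f_m(r)$. Hence $\mu_d$ is concentrated on $R_d(F)$.

### B. Sufficiency

**Step 1: a mixture of expressions.** Fix $d$, and partition the domain of each $F$-expression in $d$ variables into analytic pieces. By the area formula, the non-interior points of the pieces and the interior points of rank less than $d$ have $\mathcal H^d$-null images.

The remaining points are covered by countably many open sets $U_i$, on each of which an expression $e_i$ is an analytic embedding. Since $\mu_d\ll\mathcal H^d$, the measure $\mu_d$ is concentrated on $\bigcup_ie_i(U_i)$. By Lemma A.1, choose disjoint c-analytic sets $N_i\subseteq e_i(U_i)$ with the same union. Then

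$$\mu_d=\sum_i(e_i)_*(h_i\lambda_d),\qquad h_i=1_{U_i}\cdot\big((\rho_d1_{N_i})\circ e_i\big)\cdot J_{e_i}.$$

Each $h_i$ is lower PAP. Apply Lemma A.3 with $p=0$. The affine parametrization of a dyadic cube has dyadic coefficients, so it can be absorbed into the expression. Adding unused variables and summing over $d$ gives

$$\mu=\sum_{j\ge1}c_j\,(\tilde e_j)_*\big(\lambda_n|_{(0,1)^n}\big).\tag{5}$$

Here the $c_j\ge0$ are dyadic rationals, and the $\tilde e_j$ are $F$-expressions defined throughout $(0,1)^n$. If necessary, pad the sum with terms having $c_j=0$.

**Step 2: one program.** Since $F$ is finite, each pair $(c_j,\tilde e_j)$ has a natural-number code. Write these codes in unary, separated by zeros, as the binary digits of one constant $\theta\in[0,1)$.

With $+,\times,<$ and recursion, the language computes every computable function on natural numbers represented as reals. It can read the digits of $\theta$ by doubling and comparing with $1$. It can also evaluate a coded $F$-expression at given inputs, by recursion on the code with one case for each symbol of $F$ and each variable.

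The program draws $u_0,u_1,\dots,u_n$ and finds the $j$ with $2^{-j}\le u_0<2^{1-j}$. It decodes $(c_j,\tilde e_j)$, scores by $2^jc_j$, and returns $\tilde e_j(u_1,\dots,u_n)$. By (5), it denotes $\mu$.

If $\mu(\mathbb R^n)\le1$, the program instead searches for the least $j$ with $u_0<c_1+\dots+c_j$, diverging if there is none. This selects $j$ with probability $c_j$, so no $\mathbf{score}$ is needed. ∎
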